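\documentclass{IEEEtran}

\usepackage[nospace]{cite}
\usepackage{mathtools, amssymb, booktabs}
\def\A{\mathsf A} \def\C{\mathsf C} \def\G{\mathsf G} \def\T{\mathsf T}
\def\le{\leqslant} \def\ge{\geqslant}
\def\EE{\mathbb E} \def\PP{\mathbb P} \def\ZZ{\mathbb Z} \def\RR{\mathbb R}
\def\BB{\mathbf B} \def\one{\mathbf 1}
\DeclareMathOperator{\spc}{sp}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Frequency Coding without a Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract} \boldmath
The simplest way to store data in a pool of short DNA strands is to let each of the $4^\ell$ strings of length $\ell$ pick its frequency from $m$ equally spaced levels, with no redundancy. If a noiseless sequencer reads each string $R$ times on average, this carries about $\log_4 R$ bits per string. For a sequencer with substitution probability $p$, Su, Wang, and Guruswami gave a coded scheme that pays a log-determinant penalty and a further $\ell$ bits per string.

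We determine how far the uncoded scheme goes under noise when every pool must be decodable. To each memoryless sequencer whose matrix has rank four we attach a four-dimensional lattice. When the sampling is deep enough, the largest usable $m$ is $\sqrt R \mu^\ell$ up to a factor $O(\ell)$, where $\mu$ is the least normalized determinant of a sublattice. For symmetric substitutions, at any depth where the log-determinant rate is positive, the uncoded scheme achieves capacity if and only if $p \le \frac34 (1 - 2^{-4/3}) \approx 0.452$. This uses maximum-likelihood decoding, which we do not make efficient. For decoders that filter and round, we also find the limit under deep sampling. It is strictly lower for every $0 < p < 3/4$, it is reached in near-linear time, and it still exceeds the rate of Su, Wang, and Guruswami for $p \le 0.72$.
\end{abstract}

\section{Introduction}

A DNA pool whose strands are too short to hold an index stores its data in a frequency vector
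\[ F\colon \{\A, \C, \G, \T\}^\ell \to [0, 1]. \]
There are $K \coloneqq 4^\ell$ strings. The receiver draws $N$ samples from $F$, so a string is read $R \coloneqq N/K$ times on average. A count of order $R$ fluctuates by about $\sqrt R$, which leaves room for about $\sqrt R$ levels, or $\log_4 R$ bits per string.

Shomorony and Heckel conjectured that this is the noiseless capacity \cite{ShH22}. Gerzon, Shomorony, and Weinberger proved the converse, and achievability for $N < K^2$ \cite{GSW25}. Tamir, Weinberger, and Guill\'en i F\`abregas covered the remaining range \cite{TWG25}. They also showed that for $N < K^3$ no error-correcting code is needed: the strings can take their frequencies directly from an arithmetic progression.

Now let every letter pass through a channel $V$, so that the samples come from $WF$, where $W \coloneqq V^{\otimes\ell}$. The basic example is the quaternary symmetric channel with substitution probability $0 < p < 3/4$. Its eigenvalues are $1, \delta, \delta, \delta$, where $\delta \coloneqq 1 - 4p/3$. Comparing volumes suggests the rate
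\begin{equation}
  c \coloneqq \log_4 R + \frac{\log_2 |{\det W}|}{K}
  = \log_4 R + \frac\ell4 \log_2 |{\det V}|.  \label{c}
\end{equation}
Gerzon, Shomorony, and Weinberger achieved this penalty nonconstructively for $N < K^{3/2}$; their converse is the noiseless one \cite{GSW26}. Su, Wang, and Guruswami achieved $(1 - o(1))(c - \ell)$ with low complexity, by quantizing Fourier coefficients and protecting them with a code \cite{SWG26}.

What happens if we keep the arithmetic progression and use no code? Fix $m \ge 2$ and declare every probability vector of the form
\begin{equation}
  F(X) = \frac{2z(X) + 1}{mK}, \qquad z(X) \in \{0, \dotsc, m - 1\},  \label{ap}
\end{equation}
to be a message. We call this the \emph{uncoded scheme}, and its error probability is the largest one over all messages. To decode it is to count every string in the pool exactly.

Volume alone cannot answer the question. The matrix $W$ shrinks some directions exponentially more than others. If the shrunken directions contain a dense part of the integer grid, some pools are confused although the total volume is ample. We show that this obstruction can be read off from a single letter, and that there is no other.

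Let $V$ be a column-stochastic $|\mathcal Y| \times 4$ matrix of rank $4$ with no zero row. Let $D$ be the diagonal matrix of its row sums, and put
\[ B \coloneqq D^{-1/2} V, \qquad L \coloneqq B \ZZ^4. \]
The \emph{spacing} of a lattice $\Lambda$ of rank $k$ is $\spc(\Lambda) \coloneqq (\det \Lambda)^{1/k}$, where $\det \Lambda$ is the volume of a fundamental cell. Define
\begin{equation}
  \mu \coloneqq \min_{0 \ne \Gamma \subseteq \ZZ^4} \spc(B\Gamma),  \label{mu}
\end{equation}
where $\Gamma$ ranges over sublattices. Let $h \ge 1$ be the least value of $\spc(\Gamma)$ among the minimizers. The lattice $L$ is called \emph{semistable} if $\Gamma = \ZZ^4$ is a minimizer.

\begin{theorem}[main theorem, general case] \label{thm:general}
Let $V$ be as above.
\begin{enumerate}
\item[(a)] If $m \le \sqrt R \mu^\ell / (150 \tau \ell)$ for some $\tau \ge 1$, the uncoded scheme has error probability at most $2^{-\tau^2}$ under maximum-likelihood decoding.
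\item[(b)] There is a constant $C$, depending only on $V$, such that for all large $\ell$, if $m \ge C \sqrt R \mu^\ell$ and $m \ge h^\ell 8^{\ell^{2/3}}$, the error probability exceeds $1/2$ under every decoder.
\end{enumerate}
Hence the best uncoded rate is $\log_4 R + \ell \log_2 \mu + O(\log \ell)$ bits per string whenever this quantity exceeds $\ell \log_2 h$ by $\Omega(\ell)$.
\end{theorem}

We have $h = 1$ if $L$ is semistable or the noise is mild (Remark~\ref{rem:h}). The last condition then only asks that the rate be $\Omega(\ell)$. Next we compare with arbitrary codes.

\begin{theorem}[main theorem, doubly stochastic case] \label{thm:iff}
Let $V$ be an invertible doubly stochastic $4 \times 4$ matrix with positive entries. Fix $\ell / \log_4 N$ so that $c > 0$. Then the capacity is $(1 + o(1)) c$ bits per string, and the uncoded scheme achieves it if and only if $L$ is semistable. For the symmetric channel,
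\[ \mu = \min \{ \delta^{3/4},\ 2^{1/3} \delta \}, \]
and $L$ is semistable if and only if
\[ p \le \tfrac34 (1 - 2^{-4/3}) = 0.4523\dotsc. \]
\end{theorem}

The receiver of \cite{SWG26} applies a linear transform and rounds. Our last theorem gives the limit of such receivers when no code stands behind them. Let $E$ be the histogram of the reads. A \emph{rounding decoder} consists of linearly independent $a_1, \dotsc, a_K \in \ZZ^K$, real vectors $w_i$, and arbitrary functions $\phi_i$. For $i = 1, \dotsc, K$, it rounds
\[ \langle w_i, E \rangle + \phi_i(t_1, \dotsc, t_{i-1}) \]
to a nearest integer $t_i$. It then solves $\langle a_i, z \rangle = t_i$ for $z$. This class contains zero forcing and successive cancellation in every lattice basis. Let $\nu$ be the maximum, over ordered bases of $L$, of the shortest Gram--Schmidt length.

\begin{theorem}[rounding decoders] \label{thm:round}
Let $V$ be as in Theorem~\ref{thm:general}. There is a constant $C$, depending only on $V$, such that the following holds for all large $\ell$.
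\begin{enumerate}
\item[(a)] If $R \min_y D_{yy}^\ell \ge 1$ and $m \le \sqrt R \nu^\ell / (4\ell)$, some rounding decoder has error probability $o(1)$ and performs $O(\ell |\mathcal Y|^\ell)$ arithmetic operations on $E$.
\item[(b)] If $R \ge C^\ell$ and $m \ge C \sqrt R \nu^\ell$, every rounding decoder has error probability above $1/2$.
\end{enumerate}
For the symmetric channel, $\nu$ is the median of $2\delta / \sqrt{3 + \delta^2}$, $1/2$, and $2\delta / \sqrt3$, and $\nu < \mu$.
\end{theorem}

In short, below the threshold the extra $-\ell$ of \cite{SWG26} and the code can both be dropped, and no scheme does better to first order. Above it, the uncoded scheme loses a constant fraction of the capacity. Table~\ref{tab} lists some values.

\begin{table}[t]
\caption{Symmetric channel. Each rate is $\log_4 R - (\text{entry} + o(1)) \ell$.}
\label{tab}
\centering
\begin{tabular}{ccccc}
\toprule
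$p$ & capacity & uncoded & uncoded, rounding & \cite{SWG26} \\
\midrule
0.05 & 0.0747 & 0.0747 & 0.0759 & 1.0747 \\
0.30 & 0.5527 & 0.5527 & 0.6112 & 1.5527 \\
0.60 & 1.7414 & 1.9886 & 2.1144 & 2.7414 \\
\bottomrule
\end{tabular}
\end{table}

Two results from the geometry of numbers drive Theorem~\ref{thm:general}(a). One is the reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite{RSD24}. The other is Bost's tensor product conjecture, recently proved by Chen and Yuan \cite{ChY26} after partial results such as \cite{BoC13,CoN18}.

Section~\ref{sec:back} collects these tools and states the model. Section~\ref{sec:uncoded} proves Theorem~\ref{thm:general}. Section~\ref{sec:round} treats rounding decoders, and Section~\ref{sec:coded} treats arbitrary codes. Section~\ref{sec:sym} computes $\mu$ and $\nu$ for the symmetric channel.

\section{Lattice Background} \label{sec:back}

For a lattice $\Lambda$, let $\mu(\Lambda)$ be the least spacing of a nonzero sublattice, so that $\mu = \mu(L)$. Let $\lambda(\Lambda)$ be the length of a shortest nonzero vector. The dual $\Lambda^*$ is the lattice of integer-valued linear functionals on $\Lambda$, with the dual norm.

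We use the following standard facts \cite{Gra84}, \cite[Section~1]{CoN18}. Only finitely many sublattices have determinant below a given bound. A sublattice that attains $\mu(\Lambda)$ is primitive. One such sublattice contains all the others, and so it is preserved by every isometry of $\Lambda$. For a primitive $0 \ne \Gamma \subsetneq \Lambda$,
\begin{equation}
  \mu(\Lambda) \ge \min \{ \mu(\Gamma), \mu(\Lambda / \Gamma) \},  \label{ext}
\end{equation}
where $\Lambda / \Gamma$ is the projection of $\Lambda$ orthogonally to $\Gamma$. Finally, spacing is multiplicative under tensor products.

\subsection{Counting Short Vectors}

\begin{proposition}[reverse Minkowski \cite{RSD24}] \label{pro:rm}
If $\Lambda$ has rank $n$ and $\mu(\Lambda) \ge 1$, then for $t \ge 10 (\log_2 n + 2)$,
\[ \sum_{0 \ne x \in \Lambda} \exp(-\pi t^2 \|x\|^2) \le \frac12. \]
\end{proposition}

In the other direction, let $\Lambda$ have rank $k$, and draw $x \in \Lambda$ with probability proportional to $\exp(-\pi \|x\|^2 / s^2)$. Poisson summation shows that the normalizing sum is at least $s^k / \det \Lambda$, and that translating $\Lambda$ does not increase it \cite{Ban93}. Completing the square then gives $\EE e^{f(x)} \le \exp(s^2 \|f\|^2 / 4\pi)$ for every linear functional $f$. Therefore, for all $x_0 \in \Lambda$ and $u > 0$,
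\begin{equation}
\begin{gathered}
  \PP\{x = x_0\} \le (\spc(\Lambda) / s)^k, \qquad \EE \|x\|^2 \le s^2 k / 2\pi, \\
  \PP\{ |f(x)| > u s \|f\| \} \le 2 e^{-\pi u^2}.
\end{gathered}  \label{gauss}
\end{equation}

\subsection{Tensor Products}

\begin{proposition}[{Kitaoka \cite[Chapter~7]{Kit93}}] \label{pro:kit}
If $L$ has rank at most $4$, then $\lambda(L \otimes \Lambda) = \lambda(L) \lambda(\Lambda)$ for every lattice $\Lambda$.
\end{proposition}

\begin{proposition}[a case of \cite{ChY26}] \label{pro:bost}
If $L$ has rank at most $4$, then $\mu(L \otimes \Lambda) = \mu(L) \mu(\Lambda)$ for every lattice $\Lambda$.
\end{proposition}

Chen and Yuan prove this in all ranks. Four letters allow a short proof, which we include for completeness. The device of optimizing over semistable lattices and treating the boundary by induction is borrowed from \cite{RSD24}.

\begin{IEEEproof}
Tensoring two minimizers gives $\le$. For $\ge$, scale so that $\mu(L) = \mu(\Lambda) = 1$ and induct on the rank $d$ of $L$, the case $d = 1$ being trivial. If a sublattice $\Gamma$ of smaller rank attains $\mu(L)$, then $\mu(L / \Gamma) \ge 1$. The induction hypothesis and \eqref{ext}, applied to $\Gamma \otimes \Lambda$, then finish the proof. So in a counterexample, $\det L = 1$ and all nonzero sublattices of smaller rank have determinant above $1$.

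By Mahler's criterion, the lattices $L \subset \RR^d$ with $\det L = \mu(L) = 1$ form a compact set. Choose one that minimizes the continuous function $\mu(L \otimes \Lambda)$, and suppose it is a counterexample. Then $e^{tS} L$ stays in the set for every traceless symmetric $S$ and all small $t$. Let $\Pi$ attain $\mu(L \otimes \Lambda)$, let $k$ be its rank, and let $P$ be the orthogonal projection onto its span. By minimality,
\[
  0 = \frac{d}{dt} \Big|_{t=0} \ln \det \bigl( (e^{tS} \otimes I) \Pi \bigr)
  = \tr \bigl( P (S \otimes I) \bigr).
\]
Hence $\tr(P (uu^\top \otimes I)) = k/d$ for every unit vector $u$.

Take a Hermite-reduced basis $b_1, \dotsc, b_d$ of $L$, with Gram--Schmidt directions $u_i$ and lengths $r_i$. Reduction gives $r_i^2 \le \frac43 r_{i+1}^2$. Since $(4/3)^3 < e$,
\begin{equation}
  \ln r_j^2 \le \ln r_i^2 + 1 \qquad \text{for } j < i.  \label{drop}
\end{equation}
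Put $J_i \coloneqq u_i u_i^\top \otimes I$ and $\Pi_i \coloneqq \Pi \cap ((\ZZ b_1 + \dotsb + \ZZ b_i) \otimes \Lambda)$. Let $P_i$, of rank $k_i$, project onto the orthogonal complement of $\Pi_{i-1}$ in the span of $\Pi_i$. The numbers $\omega_{ij} \coloneqq \tr(P_i J_j)$ are nonnegative and vanish for $j > i$. They satisfy $\sum_j \omega_{ij} = k_i$ and $\sum_i \omega_{ij} = k/d$.

The map $J_i$ sends $P_i \Pi_i$ injectively into $r_i u_i \otimes \Lambda$, so the image has determinant at least $r_i^{k_i}$. On the range of $P_i$, the squared singular values of $J_i$ sum to $\omega_{ii}$. As $x \le e^{x-1}$, their product is at most $e^{\omega_{ii} - k_i}$. Using $\det \Pi = \prod_i \det (P_i \Pi_i)$ and \eqref{drop}, we get
\begin{align*}
  2 \ln \det \Pi
  &\ge \sum_i \Bigl( k_i \ln r_i^2 + \sum_{j<i} \omega_{ij} \Bigr) \\
  &\ge \sum_{i,j} \omega_{ij} \ln r_j^2 = \frac{2k}{d} \ln \det L = 0.
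\end{align*}
This contradicts $\spc(\Pi) < 1$.
\end{IEEEproof}

\subsection{Mathematical Model}

We work in the model of \cite{SWG26}. The receiver knows $V$ and sees $N$ independent samples $Y_1, \dotsc, Y_N$ from $WF$. Their histogram $E$ is a sufficient statistic. A code $\mathcal C$ is a set of frequency vectors and carries $K^{-1} \log_2 |\mathcal C|$ bits per string. A rate is achieved if the largest error probability over $\mathcal C$ tends to $0$. Implied constants depend only on $V$ and, in Section~\ref{sec:coded}, on $\ell / \log_4 N$.

Write $\BB \coloneqq B^{\otimes\ell}$. Let $U \coloneqq W\one / K$ be the output distribution of the uniform pool, so that $D^{\otimes\ell}$ has diagonal $KU$. If $F - F' = 2v / (mK)$, then
\begin{equation}
  N \sum_Y \frac{(WF - WF')(Y)^2}{U(Y)} = \frac{4R}{m^2} \|\BB v\|^2.  \label{fisher}
\end{equation}
Thus the lattice $\BB \ZZ^K = L^{\otimes\ell}$ measures how well two pools can be told apart.

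\section{The Uncoded Scheme with Noise} \label{sec:uncoded}

\subsection{Sender Side}

The vector \eqref{ap} sums to $1$ exactly when $\sum_X z(X) = K(m-1)/2$. This is the most frequent value of the sum, so there are between $m^K / (mK)$ and $m^K$ messages. The rate is therefore $\log_2 m - o(1)$ for $\log m = O(\ell)$. Every message satisfies $WF \le 2U$.

For the converses, fix a central message $z_0$ in which half of the entries are $\lfloor (m-1)/2 \rfloor$ and half are $\lceil (m-1)/2 \rceil$. Call $v \in \ZZ^K$ \emph{admissible} if its entries sum to $0$ and $\|v\|_\infty \le m/8$. For $m \ge 4$, such a $v$ gives a message $z_0 + v$. Its frequency vector $F_v$ has entries in $[1/2K, 3/2K]$, so
\begin{equation}
  W F_v \ge U/2.  \label{floor}
\end{equation}

\subsection{Receiver Side---Decoding}

We prove Theorem~\ref{thm:general}(a). Take two messages $F, F'$ with $z - z' = v$, and put $Q = WF$ and $Q' = WF'$. By the Bhattacharyya bound, when $F$ is stored, the probability that $F'$ is at least as likely is at most
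\[
  \Bigl( \sum_Y \sqrt{Q Q'} \Bigr)^N
  \le \exp \Bigl( -\frac N2 \sum_Y \frac{(Q - Q')^2}{(\sqrt Q + \sqrt{Q'})^2} \Bigr).
\]
The denominator is at most $8U$. By \eqref{fisher}, the bound is at most $\exp(-R \|\BB v\|^2 / 4m^2)$.

By Proposition~\ref{pro:bost}, the lattice $\Lambda \coloneqq \mu^{-\ell} L^{\otimes\ell}$ has $\mu(\Lambda) = 1$. So Proposition~\ref{pro:rm} applies with $t = 40\ell$. The assumption on $m$ gives $R \mu^{2\ell} / 4m^2 \ge (75 \tau \ell)^2 \ge \pi t^2 \tau^2$. Summing over $v \ne 0$, the error probability is at most
\[
  \sum_{0 \ne x \in \Lambda} e^{-\pi t^2 \tau^2 \|x\|^2}
  \le \Bigl( \sum_{0 \ne x \in \Lambda} e^{-\pi t^2 \|x\|^2} \Bigr)^{\tau^2}
  \le 2^{-\tau^2}.
\]

\subsection{Receiver Side---Confusable Pools}

A sublattice of small spacing supplies many $v$ with $\|\BB v\|$ small. Such a $v$ may have exponentially large entries, however, and then $z_0 + v$ is not a message. We control both norms at once.

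Let $\Gamma_\circ \coloneqq \ZZ (1, -1, 0, 0)^\top$. Every vector in a tensor product with $\Gamma_\circ$ has entries summing to $0$.

\begin{lemma} \label{lem:confuse}
Fix a nonzero sublattice $\Gamma \subseteq \ZZ^4$. For $0 \le j < \ell$, let
\[ \Lambda \coloneqq \Gamma_\circ \otimes \Gamma^{\otimes j} \otimes (\ZZ^4)^{\otimes(\ell-1-j)}. \]
If $\ell$ is large and the uncoded scheme has error probability at most $1/2$, then
\[ m < \max \bigl\{ 256 \sqrt R \spc(\BB\Lambda),\ 4^{\ell^{2/3}} \spc(\Lambda) \bigr\}. \]
\end{lemma}

\begin{IEEEproof}
Put $\alpha \coloneqq \spc(\BB\Lambda)$, $\eta \coloneqq \spc(\Lambda)$, and $g \coloneqq 2^{\ell^{2/3}}$. We may assume $m \ge g^2 \eta$. Let $k$ be the rank of $\Lambda$, and give its span the Euclidean norm
\[
  \|v\|_\star^2 \coloneqq \frac{\|\BB v\|^2}{\alpha^2} + \frac{\|v\|^2}{g^2 \eta^2}.
\]
Write the singular values of $\BB$ on this span as $\rho_i \alpha / \eta$, so that $\prod_i \rho_i = 1$. In the new norm, $\Lambda$ has determinant
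\[
  \prod_{i=1}^k (\rho_i^2 + g^{-2})^{1/2}
  = \prod_{i=1}^k \bigl( 1 + (g \rho_i)^{-2} \bigr)^{1/2}.
\]
Singular values multiply under tensor products. Hence, for a uniform $i$, $\ln \rho_i$ is a sum of $\ell$ independent, centered, bounded variables. By Hoeffding's inequality, $g \rho_i < 1$ for only a fraction $\exp(-\Omega(\ell^{1/3}))$ of the indices. Each of these contributes a factor $2^{O(\ell)}$, and each of the others at most $\sqrt2$. So the new spacing is at most $2$.

Apply \eqref{gauss} in the new norm with $s = 64$. Every point has probability at most $32^{-k}$. By Markov's inequality, $\|v\|_\star^2 \le s^2 k$ except with probability $1/2\pi$. Each coordinate functional has norm at most $g\eta$, so $\|v\|_\infty \le s g \eta \sqrt\ell \le m/8$ except with probability $2K e^{-\pi\ell}$. Both hold with probability at least $1/2$. This yields at least $32^k / 2 \ge 16^k$ admissible vectors with $\|\BB v\|^2 \le s^2 \alpha^2 k$.

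Store $F_v$ for a uniformly random one of them. By Fano's inequality, the reads carry at least $2k - 1 \ge k$ bits about $v$. On the other hand, this mutual information is at most $N$ times the largest Kullback--Leibler divergence of $WF_v$ from $WF_0$. Bounding that by the $\chi^2$-divergence and using \eqref{fisher} and \eqref{floor}, we obtain
\[ k \le \log_2 e \cdot \frac{8R}{m^2} \cdot s^2 \alpha^2 k. \]
Hence $m < 256 \sqrt R \alpha$.
\end{IEEEproof}

Let $\Gamma$ be a minimizer of \eqref{mu} with $\spc(\Gamma) = h$, and let $j = \ell - 1$. Then $\spc(\BB\Lambda) = O(\mu^\ell)$ and $\spc(\Lambda) = \sqrt2 h^{\ell-1}$. This proves Theorem~\ref{thm:general}(b).

\begin{remark} \label{rem:h}
If $L$ is semistable, then $h = 1$ by definition. The same holds if all eigenvalues of $B^\top B$ are at least $2^{-1/3}$. Indeed, $B^\top B$ is doubly stochastic, so $\spc(L) \le 1$. A primitive $\Gamma$ with $\spc(\Gamma) > 1$ has rank at most $3$ and $(\det \Gamma)^2 \ge 2$. It then has $\spc(B\Gamma) \ge 1$ and cannot beat $\ZZ^4$.
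\end{remark}

\section{The Uncoded Scheme with Rounding} \label{sec:round}

We first need a dual description of $\nu$. A related fact underlies successive integer forcing \cite{OEN13}.

\begin{lemma} \label{lem:nu}
$\nu = \min_\Pi 1 / \lambda(\Pi^*)$, where $\Pi$ ranges over the nonzero sublattices of $L$.
\end{lemma}

\begin{IEEEproof}
Take any $\Pi$ and any basis $b_1, \dotsc, b_4$ of $L$, with Gram--Schmidt lengths $r_i$. Let $i$ be the least index such that $b_1, \dotsc, b_i$ span a space containing $\Pi$. The $i$th coordinate is then a nonzero element of $\Pi^*$ of norm at most $1/r_i$. So $r_i \le 1 / \lambda(\Pi^*)$.

Conversely, put $\Pi_4 \coloneqq L$, and let $\Pi_{i-1}$ be the kernel of a shortest nonzero element of $\Pi_i^*$. A basis adapted to this chain has $r_i = 1 / \lambda(\Pi_i^*)$ for every $i$.
\end{IEEEproof}

\subsection{Receiver Side---Decoding}

The decoder is Babai's nearest-plane algorithm \cite{Bab86}. Let $A \in \mathrm{GL}_4(\ZZ)$ and factor $BA = HT$, where $H$ has orthonormal columns and $T$ is upper triangular. The diagonal of $T$ lists the Gram--Schmidt lengths of the basis $BA$. The receiver computes
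\[
  y \coloneqq (H^\top)^{\otimes\ell}
  \Bigl( \frac{m}{2R} (D^{-1/2})^{\otimes\ell} E - \frac12 \BB\one \Bigr).
\]
Its mean is $T^{\otimes\ell} x$, where $x \coloneqq (A^{-1})^{\otimes\ell} z$ is an integer vector.

\begin{lemma} \label{lem:noise}
Suppose that $\ell \ge 2$, $R \min_y D_{yy}^\ell \ge 1$, and $m \le \sqrt R \theta / (4\ell)$. Then $\|y - T^{\otimes\ell} x\|_\infty < \theta/2$ except with probability $2 (4/e^2)^\ell$.
\end{lemma}

\begin{IEEEproof}
Let $u$ be a column of $H^{\otimes\ell}$, and put $f \coloneqq u / \sqrt{KU}$. The corresponding entry of $y - \EE y$ is
\[ \frac{m}{\sqrt R} \sum_{n=1}^N \frac{f(Y_n) - \EE f(Y_n)}{2 \sqrt R}. \]
We have $|f| \le \sqrt R$ and $\EE f(Y_n)^2 \le 2/K$. So the summands are bounded by $1$ and have total variance at most $1/2$. By Bernstein's inequality, the sum reaches $2\ell$ in absolute value with probability at most $2 \exp(-4\ell^2 / (1 + 4\ell/3)) \le 2 e^{-2\ell}$. Take a union bound over the $K$ columns.
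\end{IEEEproof}

Choose $A$ so that the diagonal of $T$ is at least $\nu$, and let $\theta = \nu^\ell$. The matrix $T^{\otimes\ell}$ is triangular with diagonal at least $\theta$. On the event of Lemma~\ref{lem:noise}, back substitution with rounding therefore recovers $x$. This is a rounding decoder whose $a_i$ are the rows of $(A^{-1})^{\otimes\ell}$.

To run it quickly, split $x$ and $y$ into four blocks and put $T' \coloneqq T^{\otimes(\ell-1)}$. For $i = 4, 3, 2, 1$, recurse on $(y_i - \sum_{j>i} T_{ij} T' x_j) / T_{ii}$, returning both $x_i$ and $T' x_i$. This takes $O(\ell K)$ operations. The remaining tensor powers are applied one letter at a time in $O(\ell |\mathcal Y|^\ell)$ operations. This proves Theorem~\ref{thm:round}(a).

\subsection{Receiver Side---No Better Filter}

We prove Theorem~\ref{thm:round}(b). Suppose a rounding decoder has error probability at most $1/2$. By Lemma~\ref{lem:nu}, some $\Gamma \subseteq \ZZ^4$ has $\lambda((B\Gamma)^*) = 1/\nu$. Let $\Lambda \coloneqq \Gamma_\circ \otimes \Gamma^{\otimes(\ell-1)}$, with the norm $\|\BB v\|$. By Proposition~\ref{pro:kit},
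\begin{equation}
  \lambda(\Lambda^*) = \Omega(\nu^{-\ell}).  \label{dual}
\end{equation}
We will extract a short dual vector from the decoder.

Tensoring fixed bases of the factors gives a basis of $\Lambda$ whose Gram matrix is a Kronecker product. So there is a constant $C_1 \ge 1$ with two properties. Each basis vector $b$ has $\|b\|_\infty \le C_1^\ell$, and a functional bounded by $1$ on the basis has norm at most $C_1^\ell$. Taking $C$ large, we may assume
\[ m \ge 8 C_1^\ell, \quad \sqrt R \ge 80 C_1^{2\ell}, \quad N \min U \ge 2^\ell. \]

Let $i$ be the first index such that $a \coloneqq a_i$ does not vanish on $\Lambda$, and put $w \coloneqq w_i$. The correct values of $t_1, \dotsc, t_{i-1}$ are the same for all $F_v$ with admissible $v \in \Lambda$. Hence there is a constant $\kappa$ such that $S \coloneqq \langle w, E \rangle + \kappa$ satisfies
\begin{equation}
  \PP_v \{ |S - \langle a, v \rangle| \le 1/2 \} \ge 1/2  \label{hit}
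\end{equation}
for all these $v$. Since the entries of $E$ sum to $N$, we may shift $w$ so that it has mean $0$ under $WF_0$.

Up to a constant, $S$ is a sum of $N$ independent copies of $w(Y)$. By \eqref{floor}, $w(Y)$ is always within $(2 / \min U)^{1/2}$ standard deviations of its mean. So the Berry--Esseen error of $S$ is $O((N \min U)^{-1/2}) = o(1)$. If $S$ had variance above $1$, the probability in \eqref{hit} would be at most $(2\pi)^{-1/2} + o(1) < 1/2$. Thus the variance is at most $1$, and Chebyshev's inequality with \eqref{hit} gives
\begin{equation}
  |\EE_v S - \langle a, v \rangle| \le 5/2.  \label{bias}
\end{equation}

Put $u \coloneqq (2R/m) (D^{1/2})^{\otimes\ell} w$, so that $\EE_v S - \EE_0 S = \langle u, \BB v \rangle$. The variance bound at $v = 0$ gives
\[ 1 \ge \frac N2 \sum_Y U(Y) w(Y)^2 = \frac{m^2}{8R} \|u\|^2. \]
By \eqref{bias}, the functional $\psi(v) \coloneqq \langle a, v \rangle - \langle u, \BB v \rangle$ is at most $5$ in absolute value on admissible $v \in \Lambda$. Taking $v = \lfloor m / (8 C_1^\ell) \rfloor b$ gives $|\psi(b)| \le 80 C_1^\ell / m$ for each basis vector $b$. So $\psi$ has norm at most $\sqrt R / m$.

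Consequently $a$ restricts to a nonzero element of $\Lambda^*$ of norm at most $(\sqrt8 + 1) \sqrt R / m$. Comparing with \eqref{dual} gives $m = O(\sqrt R \nu^\ell)$, as required.

\section{Comparison with Coded Schemes} \label{sec:coded}

In this section $V$ and $N$ are as in Theorem~\ref{thm:iff}. Then $D = I$, $B = V$, and $c = \Theta(\ell)$. With $\Delta \coloneqq \spc(L) = |{\det V}|^{1/4}$, we have $2^c = \sqrt R \Delta^\ell$. Neither \cite{GSW26} nor \cite{SWG26} shows that $c$ is the capacity, so we verify this benchmark first.

\subsection{Achievability}

We freeze the weak coordinates, as in polar coding \cite{Ari09}. Take $A = I$ in Section~\ref{sec:round}, and let $\theta \coloneqq \Delta^\ell 2^{-\ell^{2/3}}$. The diagonal of $T$ has geometric mean $\Delta$. By Hoeffding's inequality, $K' = (1 - o(1)) K$ diagonal entries of $T^{\otimes\ell}$ are at least $\theta$.

Let $m$ be the largest odd integer with $m \le \sqrt R \theta / (4\ell)$, and fix $z(X) = (m-1)/2$ on the other $K - K'$ strings. By Lemma~\ref{lem:noise}, back substitution with these known values succeeds with high probability. There are at least $m^{K'} / (mK)$ messages, which is $(1 - o(1)) c$ bits per string.

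\subsection{Converse}

\begin{lemma}
Every code with error probability at most $1/2$ carries at most $c + O(\sqrt\ell)$ bits per string.
\end{lemma}

\begin{IEEEproof}
For a codeword $F$, put $Q \coloneqq WF$. Let $t \le 1/K$ be the geometric mean of $Q$, rounded down to a power of $2$. As $V$ is positive, $t$ takes $O(\ell)$ values, so it suffices to count the codewords with a given $t$.

Changing one letter of $Y$ changes $\ln Q(Y)$ by $O(1)$. By the Efron--Stein inequality, $|\ln (Q(Y)/t)|$ has average $O(\sqrt\ell)$ over uniform $Y$. Since $W$ is doubly stochastic, concavity gives
\[
  \sum_X \ln \Bigl( 1 + \frac{F(X)}{t} \Bigr)
  \le \sum_Y \ln \Bigl( 1 + \frac{Q(Y)}{t} \Bigr) = O(K \sqrt\ell).
\]
Put $s \coloneqq \max \{1, \sqrt{Nt}\}$ and $Z \coloneqq E - NQ$. Then $\EE |Z(Y)| / s \le \sqrt{Q(Y)/t}$. By Jensen's and Markov's inequalities, with probability at least $3/4$ we also have $\sum_Y \ln (1 + |Z(Y)|/s) = O(K \sqrt\ell)$.

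Because $\sum_{n \in \ZZ} (1 + |n|)^{-2} < 3$, at most $3^K e^{2\beta}$ vectors $n \in \ZZ^K$ satisfy $\sum_i \ln (1 + |n_i|) \le \beta$. Round $F/t$ and $Z/s$ toward zero. We see that with probability at least $3/4$, the histogram $E = NWF + Z$ lies in a union of $2^{O(K \sqrt\ell)}$ translates of
\[ Nt W [-1, 1]^K + s [-1, 1]^K. \]
This union does not depend on $F$.

The number of integer points in one translate is at most the volume of the same body with $2s$ in place of $s$. Enclosing both cubes in balls of radius $\sqrt K$ bounds that volume by $2^{O(K)} \prod_i (s + Nt \sigma_i)$, where the $\sigma_i$ are the singular values of $W$.

The law of $E$ is that of independent Poisson variables with means $NQ(Y)$, conditioned on their sum being $N$. That event has probability at least $1 / (e \sqrt N)$, and a Poisson variable with mean $x$ has atoms of size at most $x^{-1/2}$. Hence every histogram has probability at most $\min \{1, e \sqrt N (Nt)^{-K/2}\} \le e \sqrt N s^{-K}$.

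With probability at least $1/4$, a codeword produces a histogram in the union and is decoded correctly. Summing over the codewords and using $Nt/s \le \sqrt R$, their number is at most
\[ 2^{O(K \sqrt\ell)} \prod_{i=1}^K (1 + \sqrt R \sigma_i). \]
For a uniform $i$, $\log_2 (\sqrt R \sigma_i)$ has mean $c > 0$ and variance $O(\ell)$. So $\log_2 (1 + \sqrt R \sigma_i)$ has mean at most $c + O(\sqrt\ell)$.
\end{IEEEproof}

\subsection{When the Code Can Be Dropped}

If $L$ is semistable, then $\mu = \Delta$. Theorem~\ref{thm:general}(a) with $\tau = \ell$ shows that the uncoded scheme achieves $c - O(\log \ell)$.

Otherwise $\mu < \Delta$. Fix $\gamma \in (0, 1)$ so small that $\gamma \ell \log_2 h \le c/2$. Apply Lemma~\ref{lem:confuse} with $j = \lfloor \gamma\ell \rfloor$ and a minimizer $\Gamma$ of spacing $h$. It gives
\[
  \log_2 m \le \max \Bigl\{ c - j \log_2 \frac\Delta\mu + O(1),\ \frac c2 + o(\ell) \Bigr\},
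\]
which is $c - \Omega(\ell)$. This proves the equivalence in Theorem~\ref{thm:iff}.

\begin{remark}
Semistability can fail at low noise. Suppose the only errors swap $\A$ and $\G$, with probability $0 < q < 1/2$. The sublattice on these two letters has spacing $(1 - 2q)^{1/2}$, which is below $\Delta = (1 - 2q)^{1/4}$. The strict inequality persists for nearby positive doubly stochastic matrices.
\end{remark}

\section{The Symmetric Channel} \label{sec:sym}

Here $V$ fixes $\one$ and multiplies its orthogonal complement by $\delta$. Let $\Gamma_3 \subset \ZZ^4$ be the lattice of vectors with sum $0$. It has rank $3$ and determinant $2$.

\subsection{The Value of $\mu$}

Permuting the four letters is an isometry of $L$. The largest minimizer of \eqref{mu} is thus a primitive, permutation-invariant sublattice. The only candidates are $\ZZ\one$, $\Gamma_3$, and $\ZZ^4$, whose images have spacings $2$, $2^{1/3} \delta$, and $\delta^{3/4}$. The last is smallest exactly when $\delta \ge 2^{-4/3}$. This completes Theorem~\ref{thm:iff}.

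Above the threshold, $h = 2^{1/3}$, so Theorem~\ref{thm:general} is tight once $R \delta^{2\ell} \ge 2^{\Omega(\ell)}$. The bottleneck $\Gamma_3^{\otimes\ell}$ consists of the integer vectors spanned by the Fourier modes of top degree. It occupies only a fraction $(3/4)^\ell$ of the dimensions, which is why $\det W$ does not detect it.

\subsection{The Value of $\nu$}

Put $\zeta \coloneqq 2\delta / \sqrt{3 + \delta^2}$. An integer vector $a$ with entry sum $n$, viewed as a functional on $L$, has squared norm
\[ \delta^{-2} (\|a\|^2 - n^2/4) + n^2/4. \]
On $V\Gamma_3$, only the first term remains. If $a$ is not constant, then $\|a\|^2 - n^2/4 \ge 3/4$, with equality for coordinate vectors; this quantity is at least $2$ when $n = 0$. A nonzero constant $a$ has norm at least $2$ on $L$. Hence
\[ \lambda(L^*) = \min \{1/\zeta, 2\}, \qquad \lambda((V\Gamma_3)^*) = \sqrt3 / (2\delta). \]
Lemma~\ref{lem:nu} gives $\nu \le \min \{ \max \{\zeta, 1/2\}, 2\delta / \sqrt3 \}$.

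Conversely, each vector of the standard basis of $L$ is at distance $\zeta$ from the span of the others. The image of the basis $e_1 - e_2$, $e_2 - e_3$, $e_3 - e_4$, $e_4$ has Gram--Schmidt lengths $\delta \sqrt2$, $\delta \sqrt{3/2}$, $2\delta / \sqrt3$, $1/2$. So $\nu \ge \max \{ \zeta, \min \{1/2, 2\delta / \sqrt3\} \}$. As $\zeta < 2\delta / \sqrt3$, both bounds equal the median in Theorem~\ref{thm:round}.

It remains to show $\nu < \mu$. We have $\nu \le 2\delta / \sqrt3 < 2^{1/3} \delta$. The inequality of arithmetic and geometric means gives $\zeta < \delta^{3/4}$. The four lengths above are not all equal and have geometric mean $\delta^{3/4}$, so their minimum is below $\delta^{3/4}$ as well. This completes Theorem~\ref{thm:round}.

The rate of \cite{SWG26} corresponds to the constant $\delta^{3/4} / 2$. The formula for $\nu$ exceeds it whenever $\delta > 9/256$, and in particular for $p \le 0.72$.

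\section{Conclusion}

Under deep sampling, one four-dimensional lattice determines the rate of the uncoded scheme, both with the best decoder and with rounding decoders. For a positive, invertible, doubly stochastic sequencer with $c > 0$, redundancy is unnecessary exactly when that lattice is semistable. We leave open whether an efficient decoder outside the rounding class reaches $\mu$. We also leave open the exact uncoded rate when $h > 1$ and the sampling is shallow, and the rate when the error probability is averaged over pools.

\end{document}
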